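# Matching the Best Cartesian Optimality Proof in Planning with Positive Action Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A certifying planner is fast only if it makes good choices of abstraction, search direction and generalization. We bound the price of not knowing these choices for tasks $\Pi$ with positive integer action costs. One fixed algorithm produces a pseudo-Boolean certificate for a cost bound $B$ in time $(B\|\Pi\|)^{O(\log S\log B)}$ whenever some refinement hierarchy with $S$ Cartesian abstract states proves the bound. For tasks with $m$ facts, it does so in time $(B\|\Pi\|)^{O(\sqrt{m\log S}\,\log B)}$ whenever the bound follows from $S$ progression, regression and case-splitting steps on Cartesian sets. Certifying heuristics can be added as subroutines. The second result rests on a size–width trade-off that depends only logarithmically on the horizon.

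We also prove limits. With zero-cost actions, matching the best Cartesian abstraction takes exponential time under the exponential time hypothesis. If learning with errors is nearly exponentially hard, then quasi-polynomial time is necessary for Cartesian abstractions and insufficient for merge-and-shrink abstractions.

## Introduction

Every successful run of an optimal planner contains a proof that no cheaper plan exists. Following work on unsolvability (Eriksson, Röger, and Helmert 2018) and a first proof system for optimality (Mugdan, Christen, and Eriksson 2023), Dold et al. (2025) showed how to record such proofs as pseudo-Boolean certificates. These works take the run as given. Whether the run finishes in reasonable time depends on many decisions, such as which abstract state to split and which literals to drop from a learned clause.

This raises the complementary question. *If some sequence of decisions leads to a short proof, how quickly can we obtain a certificate without being told the decisions?*

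Enumeration does not help, because the number of abstractions of size $S$ grows exponentially in $S$. Reasoning about a few state variables at a time does not help either. Consider $n$ Boolean variables, one of them initially true, with actions that move the true value between variables. The goal is to make all variables false. A Cartesian abstraction with $n+1$ states shows that this is impossible, but every proper projection has a plan with at most one step.

Proof complexity offers a model for an answer. Tree-like resolution refutations can be found in quasi-polynomial time (Beame and Pitassi 1996). For 3-CNFs with $n$ variables and a resolution refutation of size $S$, a refutation can be found in time $n^{O(\sqrt{n\log S})}$ (Clegg, Edmonds, and Impagliazzo 1996; Ben-Sasson and Wigderson 2001). But the reasoning of a planner is not tree-like, and unrolling a task with $m$ facts for $B$ steps creates about $mB$ variables. The second bound is therefore no better than exhaustive search once $B\ge m$.

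In verification, Feldman et al. (2020) proved exponential query lower bounds for inferring short invariants with an unbounded horizon. Feldman and Shoham (2022) infer decision-tree invariants efficiently, but they use a SAT oracle and an assumption on the boundary of the invariant.

In this work, we answer the question for proofs about Cartesian sets of states. We use no SAT oracle, and the output is a certificate in the unchanged format of Dold et al. The table summarizes the results, with $N$ bounding the task size, the value of $B$, and the size of the unknown proof.

| Unknown proof | Costs | Time to find a certificate |
|---|---|---|
| Cartesian abstraction with a refinement hierarchy | positive | $2^{O(\log^3N)}$ (Theorem 1) |
| Progression, regression and splitting of Cartesian sets | positive | $2^{O(\sqrt m\,\log^{2.5}N)}$ (Theorem 2) |
| Cartesian abstraction with a refinement hierarchy | zero allowed | not $2^{o(m)}N^{O(1)}$, under ETH (Theorem 3) |
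| Pattern database | unit | not $2^{\log^{2-\varepsilon}N}$, under strong LWE (Theorem 4) |
| Merge-and-shrink abstraction | unit | not $2^{N^{o(1)}}$, under strong LWE (Theorem 4) |

Theorem 1 combines two classical ideas. The technical core is Theorem 2, which replaces the factor $\sqrt B$ of the classical trade-off by $\log B$, even for proofs that move back and forth in time. The algorithm finds a certificate, not the unknown abstraction itself. Cost partitioning over many abstractions is covered only if it is supplied as a subroutine.

After the background, we define the two kinds of proofs. We then present the algorithm and its proof logging, analyze it for each kind of proof, and turn to the lower bounds.

## Background

We begin with planning tasks and then recall what we need about certificates.

### Planning Tasks

A task $\Pi=\langle\mathcal V,\mathcal A,I,G\rangle$ has finite-domain variables $\mathcal V$, actions $\mathcal A$, an initial state $I$ and a partial assignment $G$ as its goal. An action $a$ has partial assignments as its precondition and effect, and a cost $\mathit{cost}(a)$. A *fact* is a variable together with one of its values. We write $m$ for the number of facts and $\|\Pi\|$ for the encoding size.

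A *box*, or Cartesian set, is a product of subsets of the variable domains. The *image* of a box $Q$ under $a$ consists of the $a$-successors of its states. The *preimage* consists of the states that have an $a$-successor in $Q$. Both are boxes.

Except in Theorem 3, **all costs are positive integers**. The cost bound $B$ and the size parameter $S$ are at least 2, and $\log$ has base 2.

### Lower-Bound Certificates

A *pair* $\langle s,c\rangle$ consists of a state and a cost $c\in\{0,\dots,B-1\}$. It is a *goal pair* if $s$ is a goal state.

**Definition 1.** Let $Q$ be a box and $g<B$. An *invariant for $(Q,g)$* is a set $\varphi$ of pairs with three properties:

- **start:** $Q\times\{g\}\subseteq\varphi$.
- **inductivity:** if $\langle s,c\rangle\in\varphi$, action $a$ leads from $s$ to $s'$, and $c+\mathit{cost}(a)<B$, then $\langle s',c+\mathit{cost}(a)\rangle\in\varphi$.
- **goal:** $\varphi$ contains no goal pair.

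A *certificate for $(Q,g)$* is a pseudo-Boolean circuit for such a set, together with proofs of the three properties in cutting planes with reification (CPR).

A certificate for $(\{I\},0)$ is a *lower-bound certificate* in the sense of Dold et al. It shows that no plan costs less than $B$. Their heuristic certificate for a state $s$ gives a certificate for $(\{s\},g)$ whenever $g+h(s)\ge B$.

Dold et al. use STRIPS tasks, which are a special case of ours. For other tasks, certificates refer to the usual STRIPS translation with one proposition per fact. The circuit then also requires that exactly one fact of each variable is true, which every action preserves.

We use only two properties of CPR. First, it can define Boolean gates and perform resolution steps. Second, for each action and cost value, it can derive from the task encoding the clauses that describe the precondition and the successor pair, in size polynomial in $\|\Pi\|$ and $B$.

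## Cartesian Proofs

We now describe the proofs that our algorithm competes with. They are used only in the analysis and are never given to the algorithm.

### Tree Invariants

We consider binary decision trees whose inner nodes test whether a variable takes a value in a given subset of its domain.

**Definition 2.** An invariant $\varphi$ is a *tree invariant of size $S$* if, for every $c$, the set $\{s\mid\langle s,c\rangle\in\varphi\}$ is decided by a tree with at most $S$ leaves.

The refinement hierarchy built by Cartesian abstraction refinement (Seipp and Helmert 2018) is such a tree. From here on, a *Cartesian abstraction* means one that has such a hierarchy. Pattern databases and domain abstractions are special cases.

Suppose the abstraction has $S$ states and its heuristic satisfies $g+h(s)\ge B$ for all $s\in Q$. Then $\{\langle s,c\rangle\mid c+h(s)\ge B\}$ is a tree invariant of size $S$ for $(Q,g)$. Likewise, a non-negative cost partitioning over $k$ such abstractions gives size $S^k$.

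Large projections are also covered if few of their states matter. If a projection reaches $T$ states at cost below $B$, none of them a goal state, then a trie for these states gives size at most $T|\mathcal V|+1$.

### Proofs with Overlapping Boxes

Regression and clause learning produce boxes that overlap and do not form a tree. We model these methods by a small proof system, in which heuristics appear as subroutines. A *pruning test* is a deterministic procedure that receives $(Q,g)$ and either fails or returns a certificate for $(Q,g)$.

Intuitively, a line $(Q,g)$ says that no solution of total cost below $B$ passes through $Q$ at cost $g$.

**Definition 3.** A *Cartesian proof of size $S$* for $(Q_0,g_0)$ is a sequence of at most $S$ lines that ends in $(Q_0,g_0)$. Each line $(Q,g)$ consists of a box and a cost below $B$, and is justified by one of these rules:

- **split:** $Q\subseteq Q_1\cup Q_2$ for earlier lines $(Q_1,g)$ and $(Q_2,g)$.
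- **expand:** $Q$ contains no goal state. For every action $a$ with $g+\mathit{cost}(a)<B$, the image of $Q$ is empty or lies in the box of an earlier line with cost $g+\mathit{cost}(a)$.
- **regress:** $Q\times\{g\}$ is disjoint from $Q_0\times\{g_0\}$. For every action $a$ with $\mathit{cost}(a)\le g$, the preimage of $Q$ is empty or lies in the box of an earlier line with cost $g-\mathit{cost}(a)$.
- **prune:** the pruning test succeeds on $(Q',g)$ for every non-empty box $Q'\subseteq Q$.

A run of $\mathrm A^*$ with a certifying heuristic gives a line $(\{s\},g)$ for each generated state $s$ and each $g<B$ that is at least its best known cost. In order of decreasing $g$, closed states follow by expand and open states by prune. For unit costs, the clauses learned by the SAT-free form of property directed reachability (Suda 2014) also follow by expand.

Regression search and critical-path reasoning from the initial state, with any set of conjunctions, use regress. They end with a line that covers the goal states for every cost. Then $O(|\mathcal V|B)$ further lines complete the proof. For $g=B-1,\dots,0$, expand yields the boxes that violate one goal fact, and split joins them with the goal box into the full state space.

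A Cartesian proof may interleave all of these methods.

## Proof-Logging Saturation

Our algorithm is local consistency (Freuder 1978) on a suitable unrolling of the task, extended by the pruning test.

### Unrolling by Cost

The circuit in a certificate sees the cost spent so far, but not the number of steps taken. We therefore use cost as the clock.

Fix a start $(Q_0,g_0)$. For each *time* $i\in\{0,\dots,B\}$, the unrolling has a copy of $\mathcal V$ and a cost variable $c_i$ with domain $\{0,\dots,B-1\}$. Together, these describe a pair. Between times $i$ and $i+1$ lies *step* $i$, with a variable $y_i$ that selects one of the following *moves*:

- The move *skip* is always applicable and changes nothing.
- Every action $a$ with $i+\mathit{cost}(a)<B$ is a move. It has the additional precondition that the cost is $i$ and the additional effect that the cost becomes $i+\mathit{cost}(a)$.

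The *axioms* are the following forbidden assignments, each with at most three facts:

- A *start axiom* is a fact at time $0$ that contradicts $Q_0\times\{g_0\}$.
- A *goal axiom* is a fact at time $B$ that contradicts $G$.
- An *axiom of step $i$* is a move together with a fact at time $i$ that contradicts its precondition, with a fact at time $i+1$ that contradicts its effect, or with different values at these two times for an unaffected variable.

### The Saturation Algorithm

The algorithm has a parameter $w\ge3$, the *width*. An *assignment* is a partial assignment to the variables of the unrolling with at most $w$ facts. These facts may belong to different times.

The algorithm marks assignments as *nogoods*. Let $\alpha$ be unmarked with $|\alpha|<w$. A fact is *available* to $\alpha$ if adding it to $\alpha$ gives an unmarked assignment. In particular, the facts of $\alpha$ are available and those contradicting $\alpha$ are not. Let $D_i(\alpha)$ be the box of pairs formed by the available facts at time $i$.

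*Saturation* marks assignments $\alpha$ by the following rules until none applies:

- **subsumption:** $\alpha$ contains an axiom or a nogood.
- **branching:** $|\alpha|<w$ and some variable has no available fact.
- **pruning:** $|\alpha|<w$, we have $D_g(\alpha)=Q\times\{g\}\ne\emptyset$ for some $g<B$, and the pruning test succeeds on $(Q,g)$.

Saturation *succeeds* if it marks the empty assignment. It takes $(B\|\Pi\|)^{O(w)}$ operations and calls of the test.

An assignment *survives* if it is unmarked at the end. The following lemma says that the boxes of a surviving assignment behave like the states on a plan.

**Lemma 1.** *Let $\alpha$ survive with $|\alpha|<w$.*

1. *Every variable has a fact available to $\alpha$. If $\beta\supseteq\alpha$ survives and $|\beta|<w$, then every fact available to $\beta$ is available to $\alpha$.*
2. *$D_0(\alpha)\subseteq Q_0\times\{g_0\}$, and $D_B(\alpha)$ contains only goal pairs.*
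3. *If $|\alpha|\le w-2$ and $\alpha$ assigns a move to $y_i$, then this move is applicable throughout $D_i(\alpha)$, and $D_{i+1}(\alpha)$ is the image of $D_i(\alpha)$.*

*Proof.* Part 1 follows from branching and subsumption, and part 2 from the start and goal axioms.

For part 3, the axioms of step $i$ make every fact unavailable that contradicts the precondition or the effect. Let $x$ be an unaffected variable, and suppose that value $d$ of $x$ is available at time $i+1$. Adding this fact gives a surviving $\beta$ with $|\beta|<w$. Some value of $x$ at time $i$ is available to $\beta$, and by the axioms it must be $d$. By part 1, it is also available to $\alpha$. The converse is symmetric. ∎

### Generating the Certificate

Nogoods relate facts from many times, whereas a certificate sees a single pair. We bridge this gap with the interpolation construction for resolution (Krajíček 1997; Pudlák 1997), applied at all times at once as in Henzinger et al. (2004).

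**Lemma 2.** *If saturation succeeds, a certificate for $(Q_0,g_0)$ can be generated in time polynomial in the running time of saturation.*

*Proof.* A *position* is a time or a step, in their natural order. A *condition* is an axiom, a nogood, or a statement "the pair at time $g$ lies in $Q\times\{g\}$" for which the test returned a certificate. A pair or move at some position *agrees* with a condition if it meets everything the condition requires at that position.

For each condition $\kappa$, in order of derivation, we build circuits $J^\kappa_0,\dots,J^\kappa_B$ on pairs such that:

- (a) If $x\in Q_0\times\{g_0\}$ agrees with $\kappa$ at time $0$, then $J^\kappa_0(x)$ holds.
- (b) If move $y$ of step $i$ leads from $x$ to $x'$ and all three agree with $\kappa$, then $J^\kappa_i(x)$ implies $J^\kappa_{i+1}(x')$.
- (c) If a goal pair $x$ agrees with $\kappa$ at time $B$, then $J^\kappa_B(x)$ is false.

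For a start axiom, all circuits are false. For a goal axiom, all are true. For an axiom of step $g$, circuit $J_i$ is true exactly if $i\le g$. In each case, the only claim that could fail is vacuous.

For a certified statement at time $g$, let $J_i$ be true for $i<g$ and be the returned circuit for $i\ge g$. The three properties of that certificate give (a)–(c). A nogood obtained by subsumption inherits the circuits of the assignment it contains.

If $\alpha$ is obtained by branching or pruning, there is a position $P$ and a list of earlier conditions, which we call its *cases*. For branching, these are the extensions of $\alpha$ by the values of the variable. For pruning, they are the marked extensions of $\alpha$ by one fact at time $g$, followed by the certified statement. Outside $P$, the cases require no more than $\alpha$ does. At $P$, whatever agrees with $\alpha$ agrees with some case. Define $J_i^\alpha$ as

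- the disjunction of the circuits $J_i^\kappa$ of the cases, if $P$ is before time $i$;
- their conjunction, if $P$ is after time $i$;
- the circuit of the first case that agrees with the input (false if there is none), if $P$ is time $i$.

To verify (b), first suppose that $P$ is none of time $i$, step $i$ and time $i+1$. Then $x,y,x'$ agree with every case. The circuits $J_i^\alpha$ and $J_{i+1}^\alpha$ are both disjunctions or both conjunctions, so (b) carries over. Otherwise, let $\kappa$ be the first case that agrees with $x,y,x'$. Then
$$J_i^\alpha(x)\Rightarrow J_i^\kappa(x)\Rightarrow J_{i+1}^\kappa(x')\Rightarrow J_{i+1}^\alpha(x').$$
Claim (a) carries over because $J_0^\alpha$ either selects an agreeing case or is a conjunction of agreeing cases. The same argument with disjunctions gives (c).

Now let $\varphi(s,c)=J_c^\emptyset(s,c)$ for $c<B$, and let $\varphi$ be false for larger $c$. Everything agrees with the empty assignment. By (b) for skip, $J_i^\emptyset(x)$ implies $J_j^\emptyset(x)$ whenever $i\le j$. With (a) and (c), this gives the start and goal properties. If an action leads from $\langle s,c\rangle$ to $\langle s',c'\rangle$, then $c'\ge c+1$, so
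$$J_c^\emptyset(s,c)\Rightarrow J_{c+1}^\emptyset(s',c')\Rightarrow J_{c'}^\emptyset(s',c').$$
This is inductivity.

It remains to log the argument. For a fixed condition, time and move, each of (a)–(c) is one clause over reified variables. We derived it from the clauses of the cases and the new gates by a case distinction of polynomial size, which resolution can carry out. Derivations that concern a single pair are written for both the current and the successor variables. ∎

## Matching Cartesian Abstractions

A leaf of a decision tree may constrain many variables. Nevertheless, a few facts suffice to confine $D_i(\alpha)$ to one leaf, because unavailable facts need not be mentioned. This is the rank argument of Ehrenfeucht and Haussler (1989), which also underlies the algorithm of Beame and Pitassi.

**Lemma 3.** *Let $\alpha$ survive with $|\alpha|+\lfloor\log S\rfloor<w$. For every time $p$ and every tree with at most $S$ leaves, $\alpha$ has a surviving extension $\beta$ by at most $\lfloor\log S\rfloor$ facts such that all states in $D_p(\beta)$ reach the same leaf.*

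*Proof.* Walk down from the root. At each node, consider a child that has at most half of the node's leaves. If a value leading to this child is available at time $p$, add it and go there. Otherwise all available values lead to the other child, and we go there without adding a fact. Each added fact at least halves the number of leaves. By Lemma 1, later additions preserve earlier decisions. ∎

We combine this with bisection of the horizon, as in Savitch (1970).

**Theorem 1.** *Let $\Pi$ have positive integer costs. If $(Q_0,g_0)$ has a tree invariant of size $S$, then saturation without a pruning test succeeds at width*
$$w=\lceil\log B\rceil(\lfloor\log S\rfloor+1)+3.$$
*It yields a certificate in time $(B\|\Pi\|)^{O(\log S\log B)}$.*

*Proof.* Let $\varphi$ be the invariant, and assume that the empty assignment survives. We maintain a surviving $\alpha$ and times $l<r$ with $D_l(\alpha)\subseteq\varphi$ and $D_r(\alpha)\cap\varphi=\emptyset$. By Lemma 1, we can begin with $\alpha=\emptyset$, $l=0$ and $r=B$.

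While $r-l>1$, let $p=\lfloor(l+r)/2\rfloor$. Add an available value of $c_p$, and apply Lemma 3 to the tree for this cost. Now $D_p(\alpha)$ is contained in $\varphi$ or disjoint from it, so $p$ can replace $l$ or $r$.

After at most $\lceil\log B\rceil$ rounds, we have $r=l+1$ and $|\alpha|\le w-3$. Add an available move for $y_l$. By Lemma 1, it leads from the non-empty set $D_l(\alpha)$ into $D_r(\alpha)$. This contradicts inductivity. Lemma 2 gives the certificate. ∎

It is not necessary to know $S$, because we can increase $w$ until saturation succeeds.

Used for pruning, saturation is at least as strong as all Cartesian abstractions of size $S$ together. This gives a complete planner. Let $g^*(s)$ be the cheapest cost of reaching $s$.

**Corollary 1.** *Let $\Pi$ have positive integer costs and optimal cost $C\ge2$. Let $h$ be the maximum over all Cartesian abstraction heuristics with at most $S$ abstract states, and let $T$ be the number of states with $g^*(s)+h(s)\le C$. Given $\Pi$ and $S$, an optimal plan and its certificate can be computed in time $T^{O(1)}(C\|\Pi\|)^{O(\log S\log C)}$.*

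*Proof.* For $B=2,3,\dots$, explore the pairs reachable from $\langle I,0\rangle$. Do not expand a pair if saturation, at the width of Theorem 1, returns a certificate for it. This pruning is sound, so a goal is first reached for $B=C+1$, by an optimal plan.

By Theorem 1, every expanded pair $\langle s,g\rangle$ satisfies $g+h(s)<B$. Hence at most $TB$ pairs are expanded in each iteration. For $B=C$, the expanded pairs and the returned invariants together form an invariant. Its proofs combine the returned ones with a check of each expanded pair and its successors, as in Dold et al. ∎

## Matching Cartesian Proofs

The preceding argument fails for Cartesian proofs in two ways. Few facts cannot decide membership in all of the overlapping boxes. There is also no single invariant that tells us which half of the horizon to keep.

We address the first problem by making all boxes at one time nearly decided. We address the second by following the *earliest* box at that time to which an assignment can still be confined. To prepare, we place the lines of the proof on the time axis.

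**Lemma 4.** *From a Cartesian proof for $(Q_0,g_0)$ we obtain a sequence of entries $(R,i)$ that ends in $(Q_0\times\{g_0\},0)$. In each entry, $i$ is a time and $R=Q\times\{g\}$ for a line $(Q,g)$. Each entry satisfies one of the following:*

1. *$i=0$ and $R$ is disjoint from $Q_0\times\{g_0\}$; or $i=B$ and $R$ has no goal pair; or $i=g$ and $(Q,g)$ is justified by prune.*
2. *$R$ is covered by two earlier entries at time $i$.*
3. *For each move of step $i$, the image of $R$ is empty or lies in an earlier entry at time $i+1$.*
4. *For each move of step $i-1$, the preimage of $R$ is empty or lies in an earlier entry at time $i-1$.*

*Proof.* For each line $(Q,g)$ in turn, we produce $(R,t)$ for all $t\le g$. It suffices to produce $(R,g)$. At a time $t\ne g$, only skip is applicable in $R$, so the earlier times follow by case 3.

Split and prune are immediate. For expand, produce $(R,B)$ by case 1 and go down to time $g+1$ by case 3. Every premise has cost at least $g+1$ and thus has an entry at time $g+1$. So $(R,g)$ follows by case 3.

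For regress, produce $(R,0)$ by case 1 and go up to time $g$ by case 4. The preimage under skip is $R$. An action $a$ at step $t$ has a non-empty preimage only if $t=g-\mathit{cost}(a)$, and then the preimage lies in the entry of its premise at time $t$. ∎

For the rest of this section, fix such a sequence for a proof of size $S$, and set
$$d=\lceil\sqrt{m\ln S}\,\rceil,\qquad K=\lfloor\log(B+1)\rfloor+1,\qquad u=(2d+2)K,\qquad w=u+d+2.$$
An assignment is *live* if it survives and has at most $u$ facts. It *forces* the entry $(R,i)$ if $D_i(\alpha)\subseteq R$.

The next lemma shows that one fact is enough to move from an entry to one of its premises.

**Lemma 5.** *If a live $\alpha$ with $|\alpha|<u$ forces an entry at time $i$, then some live extension by at most one fact forces an earlier entry at time $i-1$, $i$ or $i+1$.*

*Proof.* Case 1 of Lemma 4 is impossible, by Lemma 1 and the pruning rule.

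In case 2, we have $D_i(\alpha)\subseteq R_1\cup R_2$. If $D_i(\alpha)\not\subseteq R_1$, add an available fact that contradicts $R_1$. The new box at time $i$ is disjoint from $R_1$, so it lies in $R_2$.

In cases 3 and 4, add an available move for the step in question and apply part 3 of Lemma 1. ∎

Using Lemma 5 repeatedly would exhaust the width. The following lemma lets us jump to a much earlier entry at a bounded price. Its first half is the greedy elimination of wide clauses due to Clegg, Edmonds, and Impagliazzo.

**Lemma 6.** *Let $\alpha$ be live with $|\alpha|\le u-2d-1$, and let $p$ be a time. Then $\alpha$ has a live extension $\alpha'$ by at most $d+1$ facts with the following property. If an entry at time $p$ is forced by any live extension of $\alpha'$, then it is forced by a live extension of $\alpha'$ by at most $d$ facts.*

*Proof.* First add an available value of $c_p$. There are at most $S$ distinct boxes among the entries at time $p$. Call such a box $R$ *open* if it meets the current $D_p$. An *escape* from an open box is an available fact at time $p$ that contradicts it. Since $c_p$ is fixed, every escape is one of the $m$ facts of the task. Call an open box *wide* if it has more than $d$ escapes.

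As long as wide boxes exist, some fact is an escape from more than a fraction $d/m$ of them. Add this fact. These boxes are then no longer open, and no other box becomes wide. After $d$ such additions, fewer than $Se^{-d^2/m}\le1$ wide boxes would remain. So we reach an assignment $\alpha'$ without wide boxes after at most $d$ additions.

Suppose that a live $\beta\supseteq\alpha'$ forces $(R,p)$. Then $R$ is open under $\alpha'$, so its escapes under $\alpha'$ concern at most $d$ variables. Since $|\beta|+d<w$, we can extend $\beta$ to these variables one at a time so that it still survives. Let $\gamma$ consist of the resulting facts for these variables. They are available to $\beta$ and hence allowed by $R$.

The assignment $\alpha'\cup\gamma$ is a subset of $\beta\cup\gamma$, so it survives. It has at most $u$ facts and leaves no escape from $R$. Hence it is live and forces $(R,p)$. ∎

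We can now bisect the horizon.

**Theorem 2.** *Let $\Pi$ have positive integer costs and $m$ facts. If $(Q_0,g_0)$ has a Cartesian proof of size $S$, then saturation with the same pruning test succeeds at width $O(\sqrt{m\log S}\,\log B)$. If the test runs in time $\tau$, saturation yields a certificate in time*
$$\tau^{O(1)}\,(B\|\Pi\|)^{O(\sqrt{m\log S}\,\log B)}.$$

*Proof.* Assume that the empty assignment survives at the width $w$ fixed above. Number the entries in their order. We maintain a live $\alpha$, an index $j$ and integers $l<r$ such that:

- (i) $\alpha$ forces entry $j$, whose time is strictly between $l$ and $r$.
- (ii) No live extension of $\alpha$, including $\alpha$ itself, forces an entry with index at most $j$ at time $l$ or $r$.

Initially, $\alpha$ is empty, $j$ is the last index, $l=-1$ and $r=B+1$. Then (i) holds by Lemma 1, and (ii) is vacuous. Note that (ii) is preserved when $\alpha$ grows or $j$ decreases.

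In each round, let $p=\lfloor(l+r)/2\rfloor$ and let $\alpha'$ be given by Lemma 6. There are two cases.

*No live extension of $\alpha'$ forces an entry with index at most $j$ at time $p$.* Then entry $j$ is not at time $p$, since $\alpha'$ forces it. We continue with $\alpha'$, the same $j$, and whichever of the intervals $(l,p)$ and $(p,r)$ contains the time of entry $j$.

*Some live extension does.* Let $k\le j$ be the least index of an entry at time $p$ that is forced by a live extension of $\alpha'$. By Lemma 6, at most $d$ further facts force entry $k$. By Lemma 5, at most one more fact gives a live $\alpha''$ that forces an entry $j'<k$ at a time $i\in\{p-1,p,p+1\}$.

By the choice of $k$, no live extension of $\alpha''$ forces an entry with index at most $j'$ at time $p$. By (ii), the same holds at times $l$ and $r$. So $l\le i\le r$ and $i\notin\{l,p,r\}$. We continue with $\alpha''$, $j'$, and whichever of $(l,p)$ and $(p,r)$ contains $i$.

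Both cases restore (i) and (ii). A round adds at most $2d+2$ facts, so the size requirements of Lemmas 5 and 6 hold for $K$ rounds. A round also reduces the number $t$ of times strictly between $l$ and $r$ to at most $\lfloor t/2\rfloor$. Initially $t=B+1$, so $t=0$ after at most $K$ rounds, which contradicts (i).

Hence saturation succeeds, and Lemma 2 gives the certificate. ∎

The two theorems compose, so the search strategy and the abstractions may both be unknown.

**Corollary 2.** *Let $\Pi$ have positive integer costs. Suppose that $(Q_0,g_0)$ has a Cartesian proof of size $S$ in which each pruned line is justified by its own tree invariant of size $S$. Then a certificate can be found in time $(B\|\Pi\|)^{O(\sqrt{m\log S}\,\log B)}$.*

*Proof.* An invariant for $(Q,g)$ is also one for every sub-box of $Q$. So the algorithm of Theorem 1 is a pruning test that supports all pruned lines. No tree needs more than $2^m$ leaves, and $\min\{m,\log S\}\le\sqrt{m\log S}$. Apply Theorem 2. ∎

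## Limits of Matching

We finally ask how far these results can be improved. The proofs are in the appendix.

First, positive costs are essential. The *exponential time hypothesis* (ETH) implies that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$ (Impagliazzo and Paturi 2001).

**Theorem 3.** *Assume ETH and allow zero-cost actions. No algorithm finds a lower-bound certificate in time $2^{o(n)}\|\Pi\|^{O(1)}$ for all tasks with $n$ Boolean variables that have a tree invariant of size $n+1$ for $B=2$.*

Next, consider learning with errors (Regev 2009). The problem is to distinguish $(A,As+e)$ from $(A,b)$. Here $A\in\mathbb Z_q^{M\times k}$, $s$ and $b$ are uniform, and the entries of $e$ are small random errors. By *strong LWE* we mean the following assumption. For some prime $q=k^{O(1)}$ and some error distribution bounded by $q/k^2$, no algorithm achieves constant advantage in time $2^{k^{1-\varepsilon}}$, for any $\varepsilon>0$ and any $M$.

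Under this assumption, Theorem 1 cannot be made polynomial, and it does not extend to merge-and-shrink abstractions (Helmert et al. 2014).

**Theorem 4.** *Assume strong LWE, consider unit-cost tasks, and let $N=\max\{\|\Pi\|,B,S\}$.*

1. *For no $\varepsilon>0$ can a certificate be found in time $2^{\log^{2-\varepsilon}N}$ whenever a pattern database with $S$ entries proves the bound.*
2. *A certificate cannot be found in time $2^{N^{o(1)}}$ whenever a merge-and-shrink abstraction with intermediate sizes at most $S$ proves the bound.*

Finally, the square root in Theorem 2 is inherited from resolution.

**Theorem 5.** *There are unit-cost tasks with $\|\Pi\|$ and $B$ polynomial in $m$ that have Cartesian proofs of polynomial size without pruning, but on which saturation without pruning needs width $\Omega(\sqrt m)$.*

*Moreover, suppose that some algorithm finds certificates for all unit-cost tasks with such proofs and parameters in time $2^{O(m^{1/2-\varepsilon})}$, where $0<\varepsilon<1/2$. Then satisfiable 3-CNFs on $n$ variables can be distinguished from those with polynomial-size resolution refutations in time $2^{O(n^{1/2-\varepsilon})}$.*

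We are not aware of an algorithm for resolution that is this fast.

## Conclusion

With positive integer costs and a polynomial cost bound, one certifying algorithm matches every polynomial-size Cartesian abstraction in quasi-polynomial time. It matches every polynomial-size Cartesian proof in time $2^{\tilde O(\sqrt m)}$. Both results come from nogoods that relate facts at logarithmically many cost levels. The circuits allowed in pseudo-Boolean certificates then turn these nogoods back into an invariant on single states.

These are worst-case guarantees, and we make no claim about practical performance. Two questions remain open. For Cartesian abstractions, there is a gap between the exponent $\log^3N$ and the conditional lower bound $\log^{2-\varepsilon}N$. We also do not know whether an unknown cost partitioning over polynomially many unknown Cartesian abstractions can be matched in quasi-polynomial time.

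## Appendix: Proofs for the Limits

In each reduction, we run the assumed algorithm up to its time bound and verify its output. A valid certificate cannot be returned if a plan of cost below $B$ exists.

### Zero-Cost Actions

Feldman et al. (2020) use a similar enumeration of assignments in their hardness results.

*Proof of Theorem 3.* Take a 3-CNF on $n-1$ variables. The task has a binary counter $x$ over these variables, initially zero, and a goal flag, initially false.

For each clause and each bit position, a zero-cost action increments the counter. It requires that $x$ falsifies the clause and that this position holds the lowest zero bit. We omit actions with contradictory preconditions. Further zero-cost actions set the flag if $x$ is maximal and falsifies a clause. One action of cost 2 sets the flag unconditionally.

If the formula is unsatisfiable, there is a plan of cost 0. If $x^*$ satisfies it, no zero-cost action applies at $x=x^*$. Then "the flag is false and $x\le x^*$" is an invariant for $B=2$. Testing the flag and then the bits from the most significant one gives a tree with at most $n+1$ leaves. The assumed algorithm would therefore decide 3-SAT in time $2^{o(n)}$. ∎

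### Pattern Databases and Merge-and-Shrink

The unknown abstraction encodes a short dual vector, as in the standard distinguishing attack on LWE. Arteche, Carenini, and Gray (2024) used LWE to obtain hardness of propositional proof search.

*Proof of Theorem 4.* Given $(A,b)$, the task has variables $z_1,\dots,z_M$ over $\mathbb Z_q$, initially $z=b$. A control variable stores a multiplier $\sigma\in\mathbb Z_q$ and a position in the following program.

1. For each column $j$, choose $\sigma$. Then, for $i=1,\dots,M$, subtract $\sigma A_{ij}$ from $z_i$.
2. For $i=1,\dots,M$, require $|z_i|\le q/k^2$ and set $z_i$ to zero.

The goal is to finish the program with $z=0$. Every plan has $k(M+1)+M$ steps, and we let $B$ be one more than this. The task has size polynomial in $k$, $M$ and $q$. If $b=As+e$, choosing the entries of $s$ as multipliers gives a plan.

Now let $b$ be uniform. For a parameter $t=O(k\log k)$, use $t$ blocks of $\lceil(10q^{k+1})^{1/t}\rceil$ rows each. At least $10q^{k+1}$ vectors $\lambda\in\{0,1\}^M$ select one row from each block. Any two are linearly independent, so the values $\lambda^\top(A\mid b)$ are uniform and pairwise independent. By Chebyshev's inequality, with probability at least $0.9$ one of these vectors satisfies
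$$\lambda^\top A=0\qquad\text{and}\qquad\lambda^\top b=\lfloor q/2\rfloor.$$

Map each state to its control value and the sum $\lambda^\top z$. On every abstract path from the initial state, processing a complete column leaves the sum unchanged. The second phase changes it by at most $tq/k^2<\lfloor q/2\rfloor$ for large $k$. So the sum is non-zero at the end, and the abstract goal is unreachable.

For part 1, take $t=\lceil\sqrt k\rceil$. The projection onto the control variable and the $t$ selected variables refines this abstraction, so it proves the bound. We have $\log N=O(\sqrt k\log k)$. We may assume $\varepsilon<1$, and the assumed algorithm then gives a distinguisher with running time at most $2^{k^{1-\varepsilon/3}}$ for large $k$.

For part 2, take $t=\lceil\log(10q^{k+1})\rceil$, so that $M=2t$. Start with the control variable and merge the $z_i$ one at a time, each time shrinking to the control value and the partial sum. This builds the abstraction with $N=k^{O(1)}$. The assumed algorithm gives a distinguisher with running time $2^{k^{o(1)}}$. ∎

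### Resolution

*Proof of Theorem 5.* Take a 3-CNF with $n$ variables and $M$ clauses. The task has these variables, initially false, and a binary step counter, so $m=2n+O(\log n)$. The actions of stage $j$ require counter value $j-1$ and set it to $j$. Stage $j\le n$ has two actions, which assign the $j$-th variable. Stage $n+k$ has one action for each literal of clause $k$, with that literal as a precondition. The goal is counter value $n+M$, and $B=n+M+1$. A plan of cost below $B$ exists exactly if the formula is satisfiable.

A resolution refutation gives a Cartesian proof with polynomial overhead. By induction on $g$, regress yields at cost $g$ each box stating that one counter bit differs from that bit of $g$. It then yields the box that falsifies clause $k$ at every cost $g\ge n+k$. At cost $n+M$, each resolution step is a split. The goal states are now covered at every cost, and we complete the proof as described after Definition 3. This proves the second claim.

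For the first claim, use the 3-CNFs of Bonet and Galesi (2001). They have polynomial-size refutations, but none of width $W$ for some $W=\Omega(\sqrt n)$. By Atserias and Dalmau (2008), there is then a non-empty family of partial truth assignments with three properties. No member falsifies a clause, the family is closed under restriction, and every member on at most $W$ variables extends within the family to any further variable.

Each total truth assignment determines values for the unrolling: follow the stages, selecting the first true literal of each clause, or its first literal if none is true. Each variable of the unrolling depends on at most three variables of the formula. Call an assignment $\alpha$ *induced* if some member of the family assigns all formula variables on which it depends and produces its values.

Suppose that $3w\le W$. An induced assignment contains no axiom, since otherwise the member would falsify a clause. Its subsets are induced. If it has fewer than $w$ facts, it has an induced extension to any further variable. Hence saturation never marks an induced assignment. The empty assignment is induced, so success requires $w>W/3=\Omega(\sqrt m)$. ∎
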